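# Sharp Limits of the Precision-Adjustment Rule for Problems with Failure Probability Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm of Royset and Polak for design under a failure probability bound $q$ enlarges its sample of size $N$ whenever a step gains less than $\eta((\log\log N)/N)^{\tau/2}$. For $\tau<1$, its bounded runs are known to have only stationary accumulation points, almost surely. We determine how far this guarantee extends when the sample sizes grow geometrically or as a power greater than one. It holds for all problems satisfying the original assumptions if and only if $\tau<1$, or $\tau=1$ and $\eta\ge\sqrt{2q(1-q)}$. For geometric sample sizes, it holds for all subanalytic problems with locally Lipschitz gradients if and only if $\tau<2$. Under the Mangasarian–Fromovitz condition and a locally Lipschitz cost gradient, it holds for every $\tau$.

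**Keywords** Stochastic optimization · Sample-size control · Law of the iterated logarithm · Phase I–phase II methods · Łojasiewicz inequality

## 1 Introduction

In reliability-based design, one chooses $x\in\mathbb R^n$ to solve

$$(\mathbf P)\qquad \min\{c(x)\mid p(x)\le q,\ x\in X\},\tag{1}$$

where $0<q<1$ and $X=\{x\mid f_j(x)\le0,\ j=1,\dots,J\}$. The system failure probability is

$$p(x)=\mathbb P\Big[\bigcup_{i\in\mathbf I}\bigcap_{k\in\mathbf C_i}\{g_k(x,u)\le0\}\Big].\tag{2}$$

Here $u$ is a standard normal $m$-vector, $g_1,\dots,g_K$ are performance functions, and the sets $\mathbf C_i$ list the combinations that cause failure.

Royset and Polak [1] replace $p$ by an average over $N$ random directions and apply the phase I–phase II method of Polak and He [2]. A step is accepted if it gains at least

$$\Delta_N=\eta\,\ell_N^{\tau},\qquad \ell_N=\sqrt{(\log\log N)/N},\qquad \eta,\tau>0.\tag{3}$$

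Otherwise the sample is enlarged. Call the algorithm *convergent* on a problem if, almost surely, every accumulation point of a bounded run is stationary. Convergence is proved in [1] for $\tau<1$, a restriction inherited from Theorem 3.3.29 of [3]. The computations in [1] use $\tau=0.9999$.

This paper asks whether the restriction is real. There is a reason to want it removed. Informally, a step gains about the square of a stationarity residual, so the rule abandons a sample when the residual is about $\sqrt{\Delta_N}$. For $\tau<1$ this is larger than $N^{-1/4}$, and matching the sampling error would call for $\tau=2$.

The answer depends on the class of problems. Let $\eta_q=\sqrt{2q(1-q)}$. We retain the assumptions of [1] and impose a growth condition on the sample sizes, satisfied by the choice in [1].

1. The algorithm is convergent on every problem with bound $q$ if and only if $\tau<1$, or $\tau=1$ and $\eta\ge\eta_q$. In all other cases it fails almost surely on a $C^\infty$ problem in two variables (Theorems 3.1 and 5.1(i)).
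2. With geometric sample sizes, it is convergent on every subanalytic problem with locally Lipschitz gradients if and only if $\tau<2$ (Theorems 4.2 and 5.1(ii)).
3. If the Mangasarian–Fromovitz condition holds and $\nabla c$ is locally Lipschitz, it is convergent for arbitrary positive tolerances $\Delta_N\to0$ (Theorem 4.1).

Earlier work on sample-size control addresses different questions. Tests that compare an optimality function with a vanishing tolerance (Sect. 3.3 of [3], and [4]) need no link to the sampling error, but they control only the iterates at which the sample is enlarged. That weaker conclusion also holds for (3), whatever $\tau$ is. The framework of [5] bounds limiting function values by stationary values. The balance between sampling and optimization error is studied in [6, 7], under assumptions on the accuracy or rate of the underlying solver. We know of no extension of the theorem in [1] to $\tau\ge1$, and of no example showing that a restriction is needed.

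The contrast between smooth and analytic data is familiar from deterministic descent [8]. We borrow from that literature the use of the Łojasiewicz inequality and of hat-shaped examples. We also use a penalty function that appears only in the analysis, as in [9].

Section 2 bounds the change in the estimator when the sample grows. Section 3 treats $\tau=1$ for a general algorithm model. Section 4 proves the results specific to the Polak–He map, and Sect. 5 constructs the counterexamples.

## 2 Failure Probability

Let $\mathbb B$ be the unit sphere of $\mathbb R^m$ with its uniform distribution, and let $X_0\subset\mathbb R^n$ denote an arbitrary closed ball. The following hypotheses of [1] are in force throughout.

**Assumption 2.1** The functions $c,f_j,g_k$ are continuously differentiable, and:

(i) We have $g_k(x,0)>0$. For $w\in\mathbb B$, the function $r\mapsto g_k(x,rw)$ either has a single positive zero $r_k(x,w)$, where it changes sign, or has none, in which case $r_k(x,w)=\infty$.

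(ii) The function $r(x,w)=\min_i\max_{k\in\mathbf C_i}r_k(x,w)$ is bounded on $X_0\times\mathbb B$.

(iii) Call $k$ active if it attains the maximum for some $i$ attaining the minimum. Over active $k$, $|\nabla_ug_k(x,r_k(x,w)w)^Tw|$ is bounded away from zero on $X_0\times\mathbb B$.

(iv) For each $x$, almost every $w$ has exactly one active $k$.

Let $\chi_m^2$ be the chi-square distribution function and let $w_1,w_2,\dots$ be independent and uniform on $\mathbb B$. Put

$$\phi(x,w)=1-\chi_m^2(r^2(x,w)),\qquad p_N(x)=\frac1N\sum_{j=1}^N\phi(x,w_j).$$

Let $\partial p_N(x)$ be the average over $j\le N$ of the convex hulls of the vectors $\nabla_x[1-\chi_m^2(r_k^2(x,w_j))]$, $k$ active.

By Sect. 2 of [1], $p=E\phi$ is continuously differentiable, $\nabla p=E\nabla_x\phi$, and $\phi(\cdot,w)$ is Lipschitz on $X_0$ uniformly in $w$. Moreover, almost surely,

$$\|p_N-p\|_\infty=O(\ell_N),\qquad e_N:=\sup_{x\in X_0}\sup_{d\in\partial p_N(x)}\|d-\nabla p(x)\|\to0,\tag{4}$$

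where $\|\cdot\|_\infty$ is the supremum over $X_0$. Since $\partial p_N$ contains the Clarke gradient of $p_N$, the function $p_N-p$ is $e_N$-Lipschitz on $X_0$. Below, $C$ denotes a constant that may change from line to line.

The admissible sample sizes form a set $\mathcal N=\{M_1<M_2<\cdots\}$ with $M_1\ge3$. The next assumption is also in force throughout.

**Assumption 2.2** The ratios $M_{i+1}/M_i$ are bounded, and the numbers $\pi_i=\sqrt{M_{i+1}-M_i}/M_{i+1}$ are summable.

This covers $M_i=\lceil Ci^a\rceil$ with $a>1$, and in particular the sizes $200i^3$ used in [1]. We call $\mathcal N$ *geometric* if also $\inf_iM_{i+1}/M_i>1$. In that case summability is automatic.

**Lemma 2.1** *The numbers $D_i=\|p_{M_{i+1}}-p_{M_i}\|_\infty$ satisfy $ED_i\le C\pi_i$. In particular, $\sum_iD_i<\infty$ almost surely.*

*Proof* The maximal inequality for Lipschitz families (Theorems 2.7.11 and 2.14.2 of [10]) gives

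$$E\|p_N-p\|_\infty\le C/\sqrt N.\tag{5}$$

For $N=M_i$ and $N'=M_{i+1}$, write

$$p_{N'}-p_N=\frac1{N'}\sum_{j=N+1}^{N'}(\phi(\cdot,w_j)-p)-\frac{N'-N}{N'}(p_N-p).$$

Apply (5) to both terms and use $N'-N\le CN$. □

The next result is the source of the constant $\eta_q$. It compares two estimators directly, because comparing each with $p$ would lose a factor of two.

**Proposition 2.1** *There is $\rho>0$ such that, almost surely, for all large $N$,*

$$|p_{N'}(x)-p_N(x)|\le\eta_q\ell_N\tag{6}$$

*for all $N'\ge N$ and all $x\in S_\rho=\{x\in X_0\mid |p(x)-q|\le\rho\}$.*

*Proof* The variance $\sigma^2(x)$ of $\phi(x,\cdot)$ is continuous in $x$. Since $0<\phi<1$, it is strictly less than $p(x)(1-p(x))$. By compactness, there are $\rho,\bar\sigma>0$ with $\sigma\le\bar\sigma$ on $S_\rho$ and $\sqrt2\,\bar\sigma<\eta_q$.

Fix $x\in S_\rho$ and $L>1$. Interpolate the partial sums of $\phi(x,w_j)-p(x)$ linearly, evaluate them at $Nt$ for $0\le t\le L$, and divide by $\sqrt2N\ell_N$. By Strassen's theorem [11], these functions almost surely approach, uniformly, the set of absolutely continuous $f$ with $f(0)=0$ and $\int_0^Lf'^2\le\bar\sigma^2$. For such $f$ and $1\le t\le L$,

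$$\Big|\frac{f(t)}t-f(1)\Big|=\Big|\int f'\,\big(t^{-1}1_{[0,t]}-1_{[0,1]}\big)\Big|\le\bar\sigma\sqrt{1-1/t}.$$

For $N'\ge LN$, the ordinary law of the iterated logarithm bounds $|p_{N'}(x)-p_N(x)|$ by $(\sqrt2\bar\sigma+o(1))(1+L^{-1/2})\ell_N$. Letting $L\to\infty$ gives

$$\limsup_N\ \ell_N^{-1}\sup_{N'\ge N}|p_{N'}(x)-p_N(x)|\le\sqrt2\,\bar\sigma.\tag{7}$$

To make this uniform, we use the following law from Chap. 8 of [12]. Let $T$ be a compact metric space, and let $\bar Z_N$ average $N$ independent copies of a bounded, centered $C(T)$-valued variable $Z$. If $E\|\bar Z_N\|=O(N^{-1/2})$, then almost surely

$$\limsup_N\|\bar Z_N\|/\ell_N=\max_{t\in T}\sqrt{2\operatorname{Var}Z(t)}.$$

By (5), this applies to the increments of $\phi(\cdot,w)-p$ over pairs of points of $S_\rho$ at distance at most $\epsilon$. The corresponding increments of $p_N-p$ are therefore eventually at most $C\epsilon\ell_N$. Apply (7) on a finite $\epsilon$-net of $S_\rho$, with $\epsilon$ so small that $\sqrt2\bar\sigma+2C\epsilon<\eta_q$. □

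## 3 Algorithm Model

Write $f_0=p-q$, $\psi=\max_{0\le j\le J}f_j$ and $a_+=\max\{a,0\}$. For fixed $\gamma,\delta>0$, the optimality function of [1] is, in primal form,

$$\theta(x)=\min_h\Big\{\max\Big\{\nabla c(x)^Th-\gamma\psi(x)_+,\ \max_{0\le j\le J}\big[f_j(x)-\psi(x)_++\nabla f_j(x)^Th\big]\Big\}+\frac\delta2\|h\|^2\Big\}.\tag{8}$$

A point is *stationary* if $\theta(x)=0$. For feasible points this is the F. John condition. Call $f_j$ active if $f_j(x)=\psi(x)_+$, and call $c$ active if $\psi(x)\le0$. Then $\theta(x)<0$ exactly when all active functions have negative derivatives in a common direction.

Let $\psi_N$ be $\psi$ with $p_N$ in place of $p$, and put

$$F_N(x,y)=\max\{c(y)-c(x)-\gamma\psi_N(x)_+,\ \psi_N(y)-\psi_N(x)_+\}.$$

We restate the model of [1, 3] with general tolerances, counting rejected steps as well as accepted ones.

**Algorithm Model**

*Data.* A point $x_0$, set-valued maps $A_N$, and tolerances $\Delta_N>0$ with $\Delta_N\to0$.

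*Step 0.* Set $t=0$ and $N_0=M_1$.

*Step 1.* Choose $y_t\in A_{N_t}(x_t)$ and compute the gain $\Gamma_t=-F_{N_t}(x_t,y_t)$.

*Step 2.* If $\Gamma_t\ge\Delta_{N_t}$, accept: set $x_{t+1}=y_t$ and $N_{t+1}=N_t$. Otherwise reject: set $x_{t+1}=x_t$ and let $N_{t+1}$ be the next element of $\mathcal N$. Increase $t$ and go to Step 1.

With the sample violation $Y_t=\psi_{N_t}(x_t)_+$, an accepted step satisfies

$$c(x_{t+1})\le c(x_t)+\gamma Y_t-\Gamma_t,\qquad \psi_{N_t}(x_{t+1})\le Y_t-\Gamma_t.\tag{9}$$

As in [1], the maps must make progress near nonstationary points.

**Assumption 3.1** Almost surely, each $x$ with $\theta(x)<0$ has a neighborhood $U_x$ and a number $\delta_x>0$ such that $F_N(x',y)\le-\delta_x$ for all large $N$, all $x'\in U_x$ and all $y\in A_N(x')$.

A bounded run lies in one of countably many balls $X_0$. We may therefore use the almost sure statements of Sect. 2 on a ball containing it. The *total gain* of a run is the sum of $\Gamma_t$ over its accepted steps.

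**Lemma 3.1** *Under Assumption 3.1, almost surely, every bounded run has the following properties.*

(i) *$N_t\to\infty$, and $Y_t$ converges.*

(ii) *If the total gain is finite, every accumulation point is stationary.*

(iii) *The total gain is finite if $Y_t>0$ at all sufficiently late accepted steps, or if $Y_t=0$ at all of them.*

*Proof* If $N_t$ were eventually equal to $N$, then by (9) each step would lower $\psi_N$ by $\Delta_N$ until $Y_t=0$, and would lower $c$ by $\Delta_N$ afterwards. This contradicts boundedness. Next, $Y_t$ does not increase at accepted steps, and increases by at most $D_i$ when $M_i$ is abandoned. Lemma 2.1 gives (i).

A nonstationary accumulation point $x$ would produce infinitely many accepted steps with $\Gamma_t\ge\delta_x$. This proves (ii).

In the first case of (iii), the bounded sequence $\psi_{N_t}(x_t)$ falls by at least $\Gamma_t$ at late accepted steps, and its rises at rejected steps are summable. In the second case, $c(x_t)$ falls by at least $\Gamma_t$ at late accepted steps. □

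**Theorem 3.1** *Suppose that Assumption 3.1 holds and that $\Delta_N\ge\eta_q\ell_N$ for all large $N\in\mathcal N$. Then the algorithm model is convergent.*

*Proof* By Lemma 3.1, we may assume that there are arbitrarily late accepted steps with $Y_t=0$. Take one for which $N=N_t$ is so large that, from $N$ on, (6) holds, the tolerance bound holds, and the estimators are within $\rho$ of $p$.

By (9), the point $x=x_{t+1}$ lies in $X$ and satisfies $p_N(x)\le q-\eta_q\ell_N$. In particular $p(x)\le q+\rho$. If $p(x)<q-\rho$, then $p_{N'}(x)\le q$ for all $N'\ge N$. Otherwise $x\in S_\rho$, and (6) gives the same conclusion.

Thus the next accepted step also starts with zero violation, and by induction so do all later ones. Lemma 3.1 completes the proof. □

## 4 Implementation

With smaller tolerances, feasibility can be lost infinitely often, and the cost can rise each time it is restored. We bound this rise for the Polak–He map of [1], which is used from now on.

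Given $x$ and $N$, choose $d_0\in\partial p_N(x)$. Put $a_0=p_N(x)-q$ and $Y=\psi_N(x)_+$, and for $j\ge1$ put $a_j=f_j(x)$ and $d_j=\nabla f_j(x)$. The search direction $h$ solves

$$\theta_N=\min_h\Big\{\max\Big\{\nabla c(x)^Th-\gamma Y,\ \max_{0\le j\le J}[a_j-Y+d_j^Th]\Big\}+\frac\delta2\|h\|^2\Big\}.\tag{10}$$

By duality, there are weights $z_c,z_0,\dots,z_J\ge0$, summing to one and supported on the pieces that attain the maximum, such that

$$\delta h=-z_c\nabla c(x)-\sum_jz_jd_j,\qquad |\theta_N|=z_c\gamma Y+\sum_jz_j(Y-a_j)+\frac\delta2\|h\|^2.\tag{11}$$

Fix $\alpha\in(0,1]$ and $\beta\in(0,1)$. The trial point is $x+\lambda h$, where $\lambda$ is the largest of $1,\beta,\beta^2,\dots$ satisfying $F_N(x,x+\lambda h)\le\alpha\lambda\theta_N$. If there is none, we take $\lambda=0$. By Proposition 4.1 of [1], this map satisfies Assumption 3.1.

Define $\omega\ge0$ by

$$\omega^2=\min\Big\{\sum_j\bar z_j(Y-a_j)+\frac1{2\delta}\Big\|\sum_j\bar z_jd_j\Big\|^2\ \Big|\ \bar z\ge0,\ \sum_{j=0}^J\bar z_j=1\Big\}.\tag{12}$$

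Then $-\omega^2$ is the value of (10) without the cost piece, so $|\theta_N|\le\omega^2$. One may think of $\omega$ as the slope of the violation. We write $\omega_t$ for its value at step $t$.

**Lemma 4.1** *If $\nabla c$ is locally Lipschitz, the accepted steps of a bounded run satisfy*

$$\omega_t\,\big(c(x_{t+1})-c(x_t)\big)\le C\,\Gamma_t.$$

*Proof* By (11), $\|h\|^2\le2|\theta_N|/\delta$ and $z_c\gamma Y\le|\theta_N|$. Also,

$$\omega\le C\big(|\theta_N|^{1/2}+z_c\big).$$

For $z_c\ge1/2$ this holds because $\omega$ is bounded. For $z_c<1/2$ it follows by inserting $\bar z_j=z_j/(1-z_c)$ in (12) and using (11).

Now $\nabla c^Th$ is at most $C|\theta_N|^{1/2}$, and by (10) it is also at most $\gamma Y$. Hence

$$\omega\,(\nabla c^Th)_+\le C\big(|\theta_N|+z_c\gamma Y\big)\le C|\theta_N|.$$

Finally, $c(x+\lambda h)-c(x)\le\lambda\nabla c^Th+C\lambda\|h\|^2$, and the stepsize rule gives $\lambda|\theta_N|\le\Gamma_t/\alpha$. □

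**Lemma 4.2** *Let $\nabla c$ be locally Lipschitz, and consider a bounded run with $Y_t\to0$. Suppose that there are $\vartheta\in[0,1)$, $\kappa>0$ and positive numbers $\nu_N$, eventually decreasing to zero, such that $\sum_iD_i\nu_{M_i}^{-\vartheta}<\infty$ and*

$$\omega_t\ge\kappa\,(Y_t+\nu_{N_t})^{\vartheta}\tag{13}$$

*at all late accepted steps with $Y_t>0$. Then the total gain is finite.*

*Proof* Put $Z_t=Y_t+\nu_{N_t}$, which is eventually at most one. With $C$ from Lemma 4.1, define

$$W_t=c(x_t)+\frac L{1-\vartheta}Z_t^{1-\vartheta},\qquad L=\max\{\gamma,\,1+C/\kappa\}.$$

At an accepted step, $Y_t$ falls by at least $\min\{Y_t,\Gamma_t\}$. By concavity, the second term of $W_t$ falls by at least $LZ_t^{-\vartheta}\min\{Y_t,\Gamma_t\}$.

If $\Gamma_t\ge Y_t$, we bound the change in cost by $\gamma Y_t-\Gamma_t$, using (9). If $\Gamma_t<Y_t$, we bound it by $(C/\kappa)Z_t^{-\vartheta}\Gamma_t$, using Lemma 4.1. In both cases $W_{t+1}\le W_t-\Gamma_t$ for late $t$.

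When a large $M_i$ is abandoned, $W_t$ rises by at most $LD_i\nu_{M_i}^{-\vartheta}$. These rises are summable and $W_t$ is bounded, so the total gain is finite. □

**Theorem 4.1** *Suppose that $\nabla c$ is locally Lipschitz and that the Mangasarian–Fromovitz condition holds:*

$$0\notin\operatorname{conv}\{\nabla f_j(x)\mid f_j(x)=0,\ 0\le j\le J\}\quad\text{whenever }\psi(x)=0.$$

*Then the algorithm is convergent for all positive tolerances $\Delta_N\to0$.*

*Proof* By Lemma 3.1, we may assume that $Y_t\to0$. Suppose that $\omega_t\to0$ along steps with $Y_t>0$. Pass to a subsequence on which $x_t\to x$ and the minimizers in (12) converge to some $\bar z$. By (4),

$$\psi(x)=0,\qquad\sum_j\bar z_jf_j(x)=0,\qquad\sum_j\bar z_j\nabla f_j(x)=0,$$

contrary to the hypothesis. Hence Lemma 4.2 applies with $\vartheta=0$ and $\nu_N=1/N$. □

We now drop the constraint qualification. Call (**P**) *tame* if $g_k$, $f_j$ and $p$ are subanalytic and $\nabla c$, $\nabla f_j$ and $\nabla p$ are locally Lipschitz. For example, (**P**) is tame if $K=1$ and the data are real analytic, since $r$ and hence $p$ are then analytic. For $K>1$, the conditions on $p$ are additional hypotheses.

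**Theorem 4.2** *Let* (**P**) *be tame and let $\Delta_N$ be given by* (3). *If $\tau<2$ and*

$$\sum_i\pi_iM_i^{\tau/4}<\infty,\tag{14}$$

*then the algorithm is convergent. Condition* (14) *holds for every $\tau<2$ if $\mathcal N$ is geometric, and for $\tau<2-2/a$ if $M_i=\lceil Ci^a\rceil$.*

*Proof* Again we may assume that $Y_t\to0$. The function

$$\mathcal L(x,v)=\sum_{j=0}^Jv_j^2f_j(x)$$

is subanalytic and continuously differentiable. By the Łojasiewicz inequality (Theorem 3.1 of [13]) and compactness, there is $\vartheta<1$ such that

$$|\mathcal L(x,v)|^{\vartheta}\le C\|\nabla\mathcal L(x,v)\|\tag{15}$$

whenever $x\in X_0$, $\|v\|=1$ and $|\mathcal L(x,v)|$ is small enough. Increase $\vartheta$ so that $\max\{1/2,\tau/2\}<\vartheta<1$, and set $\nu_N=\Delta_N^{1/(2\vartheta)}$. By (14) and Lemma 2.1, $\sum_iD_i\nu_{M_i}^{-\vartheta}<\infty$ almost surely. By (4) and Proposition A.1,

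$$E_N:=e_N+\|p_N-p\|_\infty=o(\nu_N)=o\big(\sqrt{\Delta_N}\big).$$

It remains to verify (13). Consider an accepted step, and let $\bar z$ solve (12). Bound $\psi_N(x+\lambda h)$ from below by the $\bar z$-average of the sample constraints, and expand at $x$. Since $\|h\|\le C\omega$,

$$\Delta_N\le\Gamma_t\le\sum_j\bar z_j(Y-a_j)+\Big\|\sum_j\bar z_jd_j\Big\|\|h\|+C\|h\|^2+2e_N\|h\|\le C(\omega^2+e_N\omega).$$

Thus $\omega\ge\kappa\sqrt{\Delta_N}=\kappa\nu_N^\vartheta$ at late accepted steps, for some $\kappa>0$. This settles the steps with $Y\le\nu_N$.

If (13) fails for every $\kappa$, there is therefore a sequence of accepted steps with $Y>\nu_N$ and $\omega=o(Y^\vartheta)$. Along it, $E_N=o(Y)$ and $\omega^2=o(Y)$. Take $v_j=\sqrt{\bar z_j}$. Since the numbers $Y-a_j$ are nonnegative and bounded, (12) gives

$$|\mathcal L-Y|\le\omega^2+E_N,\qquad\|\nabla_x\mathcal L\|\le\sqrt{2\delta}\,\omega+E_N,$$

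$$\|\nabla_v\mathcal L\|=2\Big(\sum_j\bar z_jf_j(x)^2\Big)^{1/2}\le C(Y+\omega+E_N).$$

So $\mathcal L=(1+o(1))Y$ and $\|\nabla\mathcal L\|=o(Y^\vartheta)$, contradicting (15). Lemmas 4.2 and 3.1 now give convergence.

The claims about (14) follow from $\pi_i\le M_i^{-1/2}$ and $\pi_i=O(i^{-(a+1)/2})$, respectively. □

In Theorem 3.1, the lower bound on the tolerance serves only to provide a feasibility margin. The margin can instead be built into the constraint, a device familiar from [14].

**Proposition 4.1** *Let $\mathcal N$ be geometric. Replace $p_{M_i}$ throughout the algorithm by $p_{M_i}+\mu_i$, where*

$$\mu_i=\eta_q\sum_{i'\ge i}\ell_{M_{i'}}=O(\ell_{M_i}).$$

*Then the algorithm is convergent on every problem satisfying Assumption 2.1, for all positive tolerances $\Delta_N\to0$.*

*Proof* The shifts preserve subgradients and uniform convergence, so the proof of Proposition 4.1 in [1] still gives Assumption 3.1. The jumps of the estimator remain summable, so Lemma 3.1 holds.

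Let $i$ be large and $p_{M_i}(x)+\mu_i\le q$. Either $p(x)<q-\rho$, or (6) applies at $x$. In both cases $p_{M_{i+1}}(x)+\mu_{i+1}\le q$. Thus zero violation at one late step persists, and Lemma 3.1(iii) applies. □

## 5 Examples

**Theorem 5.1** *Let $q,\alpha,\beta,\gamma,\delta$ and $\mathcal N$ be given, and let $\Delta_N$ be as in* (3). *In each case below there is a problem satisfying Assumption 2.1, with $n=m=2$, $K=1$ and $X$ a square, for which the run from every starting point but one is bounded and has a nonstationary accumulation point, with the stated probability.*

(i) *If $\tau>1$, or $\tau=1$ and $\eta<\eta_q$, the data can be taken $C^\infty$, and the probability is one.*

(ii) *If $\tau\ge2$, the problem can be taken tame. The probability is one for $\tau>2$ and positive for $\tau=2$.*

In both examples, sampling error lets the iterates cross a segment of degenerate F. John points, and they cannot cross back nearby. Reducing the violation then drives them along the segment and over a hill of the cost. In (i), this drift comes from infinitely many terraces of $p$. In (ii), it comes from the sampling error itself.

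*Proof* Write $x=(s,v)$ and $x_t=(s_t,v_t)$.

*Step 1: the cost.* Use polar coordinates $(\rho,\varphi)$ centered at $x^\circ=(-b,-b)$, where $0<b<1/4$, and put

$$c_0=\Phi(\rho)+\Lambda(\rho)T(\varphi).$$

The three functions are $C^\infty$ and satisfy:

- $\Phi(\rho)=-\rho^2$ for $\rho\le1$, and $\Phi(\rho)=\rho$ for $\rho\ge2$;
- $\Lambda=0$ for $\rho\le1/2$, $\Lambda>0$ for $\rho>1/2$, and $\Lambda=1$ for $\rho\ge1$;
- $T$ is $2\pi$-periodic, and $T'=1$ outside the arc $(2\pi/3,5\pi/6)$.

Then $c_0$ has bounded first and second derivatives, and

$$\nabla c_0=(\Phi'+\Lambda'T)(\cos\varphi,\sin\varphi)+\frac{\Lambda T'}\rho(-\sin\varphi,\cos\varphi).\tag{16}$$

A critical point other than $x^\circ$ has $\rho>1/2$ and $T'=0$, so it lies in $\{s<0,\ v>0\}$.

For large $\rho$, the gradient is $(\cos\varphi,\sin\varphi)+O(1/\rho)$. We can thus fix $R\ge3$, independently of $b$, such that $c_0$ has positive outward normal derivative on each closed side of $X=[-R,R]^2$.

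Let $S=[-R,0]\times\{0\}$. We claim that $\partial_vc_0<0$ on $S$ if $b$ is small. Choose $\rho_1>1/2$ with $\Phi'+\Lambda'T<0$ for $0<\rho\le\rho_1$. On $S$ we have $\rho\sin\varphi=b$, and $\varphi$ is close to $\pi$ wherever $\Lambda>0$. For $\rho\le\rho_1$, the $v$-components of the two terms of (16) are therefore negative and nonpositive, respectively. For $\rho\ge\rho_1$, the first is $O(b)$ and the second is at most a negative constant independent of $b$. This proves the claim.

The same argument, with $\varphi$ close to $\pi/2$, gives $\partial_sc_0<0$ on $\{0\}\times[0,R]$. Fix such a $b$, and then $\mu\in(0,b/4)$ with

$$\partial_vc_0<0\ \text{ on }U=[-R-\mu,\mu]\times[-\mu,\mu],\qquad\partial_sc_0<0\ \text{ on }U'=[0,\mu]\times[0,R].\tag{17}$$

For a small $\varepsilon>0$, let $c=\varepsilon c_0$, and let $f_1,\dots,f_4$ be

$$\varepsilon(-s-R),\qquad\varepsilon(s-R),\qquad\varepsilon(-v-R),\qquad\varepsilon(v-R).$$

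*Step 2: the failure probability.* Define

$$G(s,v)=V(v)+\frac{V(v)_+}{1+e^s}-B(s).$$

Here $B$ is nondecreasing, zero for $s\le0$, positive for $s>0$, and equal to $3$ for $s\ge\mu$. The function $V$ is nondecreasing, has the sign of $v$, satisfies $|V|\le1$, and has $V'=0$ for $|v|\ge\mu$. We shall realize

$$\phi(x,w)=q+\varepsilon G(x)+\xi(w)H(x),\tag{18}$$

where $\xi$ has mean zero and variance $\sigma^2>0$.

In case (i), take $H=1$, and take $B,V\in C^\infty$ with $V'(v)=e^{-1/v}\sin^2(1/v)$ for small $v>0$. Let $q+\xi$ be the indicator of an arc of probability $q$, convolved with a positive smooth probability density on the circle. Then $0<q+\xi<1$, and $\sigma^2$ can be made arbitrarily close to $q(1-q)$. If $\tau=1$, arrange that $\sqrt2\sigma>\eta$.

In case (ii), take $B,V,H$ piecewise polynomial and $C^2$, with $V(v)=v^3$ near zero. Let $H$ have compact support, equal $2-s$ on $U$, and vanish on the disc $Q=\{\|x-x^\circ\|\le b/2\}$. Let $\xi$ be a nonzero multiple of the first coordinate of $w$, with $|\xi H|\le\min\{q,1-q\}/2$.

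If $\tau=2$, we may also assume that

$$\delta\eta<\sigma^2.\tag{19}$$

Indeed, nothing chosen so far depends on $\delta$. Composing all data with $x\mapsto Lx$ has the same effect on the runs, up to this dilation, as replacing $\delta$ by $\delta/L^2$.

For small $\varepsilon$, the function (18) takes values in a compact subset of $(0,1)$. Put $r(x,w)=\sqrt{-2\log\phi(x,w)}$ and

$$g_1(x,u)=1-\frac{\Lambda_0(\|u\|)\,\|u\|^2}{r^2(x,u/\|u\|)}.$$

The cutoff $\Lambda_0\in[0,1]$ vanishes near zero and equals one beyond $(\inf r)/2$. It is $C^\infty$ in case (i), and piecewise polynomial and $C^2$ in case (ii).

Along each ray, $g_1$ has the single zero $r(x,w)$, with radial derivative $-2/r$. Since $1-\chi_2^2(r^2)=e^{-r^2/2}$, Assumption 2.1 and (18) hold. The problem is $C^\infty$ in case (i) and tame in case (ii). With $\zeta_N=N^{-1}\sum_{j\le N}\xi(w_j)$,

$$p=q+\varepsilon G,\qquad p_N=p+\zeta_NH.$$

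*Step 3: all stationary points lie in $S\cup\{x^\circ\}$.* Suppose first that $f_0$ is not active. If no constraint is active, then $G<0$. The only critical point of $c$ with $G<0$ is $x^\circ$, because $G>0$ on $\{s<0,\ v>0\}$. If some sides of the square are active, the sum of their inward normals strictly decreases the active constraints. It also strictly decreases $c$ when $x\in\partial X$.

Now let $f_0$ be active, so that $G\ge0$. If $v\le0$, then $v=0$, $s\le0$ and $\psi=0$, so $x\in S$.

If $v>0$, then $s<\mu$, $\partial_sG<0$ and $\partial_vG\ge0$. The only other constraints that can be active are $f_1$ and $f_4$. The direction $(1,-a)$, $a>0$, strictly decreases all three. If $c$ is active too, then $G=0$ and $x\in U'$, and this direction decreases $c$ for small $a$. So $x$ is not stationary.

*Step 4: basic properties of a run.* By (9), an accepted step satisfies

$$\max_{j\ge1}f_j(x_{t+1})\le Y_t\le\max\Big\{1,\max_{j\ge1}f_j(x_t)\Big\}.$$

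Hence every run is bounded.

Let $\Omega$ be the sure event in case (i), and the event $\{\sup_N|\zeta_N|\le\varepsilon\}$ in case (ii). On $\Omega$, the first and second derivatives of $c$, $f_j$ and $p_N$ are bounded by $C\varepsilon$, with $C$ independent of $\varepsilon$. Fix $\varepsilon$ small enough that the following hold on $\Omega$.

(a) $\|h\|\le b/4$. This follows from (11).

(b) $F_N(x,x+h)\le\theta_N$, since all gradients are $\delta$-Lipschitz. Thus $\lambda=1$, and a rejected step has $\theta_N>-\Delta_N$.

(c) $z_j=0$ if $j\ge1$ and $f_j(x)\le-\varepsilon$. Indeed, every linear term in (10) is $O(\varepsilon^2)$ and some piece has constant term zero, so piece $j$ does not attain the maximum.

(d) $\|\nabla c\|\le\gamma\delta/2$ and $2\varepsilon\sup|V''|\le\delta$.

In case (ii) with $\tau>2$, we now shrink $\xi$ so that $|\xi|\le\varepsilon$. Then $\Omega$ is sure.

For $\tau=2$, the event $\Omega$ has positive probability. To see this, require that $|\xi(w_j)|\le\varepsilon/2$ for $j\le N_*$, and that $|\sum_{N_*<j\le N}\xi(w_j)|\le\varepsilon N/2$ for all $N>N_*$. These events are independent. The first has positive probability, and so does the second for large $N_*$, by the strong law.

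From now on we work on $\Omega$. On $Q$ we have $\nabla p_N=0$, so by (11) and (c), $h$ is a nonnegative multiple of $x-x^\circ$. With (a), this gives

$$\|x_t-x^\circ\|\ge\min\{b/4,\ \|x_0-x^\circ\|\}\quad\text{for all }t.$$

Let $x_0\ne x^\circ$, and suppose that all accumulation points are stationary. By Step 3,

$$\operatorname{dist}(x_t,S)\to0.\tag{20}$$

Then $x_t\in U$ eventually. Since $\nabla G=0$ on $S$, also $\nabla p_{N_t}(x_t)\to0$. We show that (20) has probability zero.

Each $N\in\mathcal N$ is abandoned at exactly one rejected step, denoted $t(N)$. Since the ratios $M_{i+1}/M_i$ are bounded, the law of the iterated logarithm along subsequences [15] gives, for both signs,

$$\limsup_{N\in\mathcal N}\ \pm\zeta_N/\ell_N=\sqrt2\,\sigma\quad\text{almost surely}.\tag{21}$$

*Step 5: the run crosses $S$.* By (21) and the choice of $\sigma$, there is $\kappa>0$ such that $\zeta_N\le-(1+\kappa)\Delta_N$ for infinitely many $N\in\mathcal N$. We claim that $v_{t(N)}>0$ for all large such $N$.

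Otherwise $G\le0$ at $x_{t(N)}$. Since $H\ge1$ on $U$, this gives $a_0\le-|\zeta_N|$. By (17), there is a fixed vector $e$, a large multiple of $(a,1)$ with $a>0$ small, such that $\nabla c^Te\le-1$ and $\nabla f_1^Te\le-1$ on $U$.

Insert $|\zeta_N|e$ in (10). The pieces for $c$ and $f_1$ are at most $-|\zeta_N|$. Those for $f_2,f_3,f_4$ are at most $-\varepsilon/2$. The piece for $p_N$ is at most $-(1-o(1))|\zeta_N|$. Hence

$$\theta_N\le-(1-o(1))|\zeta_N|\le-\Delta_N,$$

contrary to (b).

*Step 6: the run cannot cross back.* Let $\bar v\ge0$ be a zero of $V'$, and suppose that $x_t\in U$ and $v_t\ge\bar v$. By (c), $z_3=z_4=0$. On $U$ we have $\partial_vc<0$ and $0\le\partial_vp_N\le2\varepsilon V'$. By (11) and (d), the second component of $h$ is therefore at least

$$-2\varepsilon V'(v_t)/\delta\ge-(v_t-\bar v).$$

It follows that $v_{t+1}\ge\bar v$.

In case (i), the positive zeros of $V'$ accumulate at zero. Step 5 then shows that $v_t$ eventually stays above a positive number. This contradicts (20) and proves (i).

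*Step 7: the tame case.* In case (ii), Steps 5 and 6 with $\bar v=0$ give $v_t\ge0$ for all large $t$. By (21), and by (19) if $\tau=2$, infinitely many $N\in\mathcal N$ satisfy

$$\zeta_N>0,\qquad\zeta_N^2\ge2\delta\Delta_N.$$

For a large such $N$, insert $(\zeta_N/\delta,0)$ in (10) at the point $x_{t(N)}$.

Since $\partial_sp_N\le-\zeta_N$ on $U$, the piece for $p_N$ is at most $-\zeta_N^2/\delta$. The piece for $f_1$ is at most $-\varepsilon\zeta_N/\delta$, and those for $f_2,f_3,f_4$ are at most $-\varepsilon/2$.

For the cost piece there are two cases. If $s\ge0$, then $x_{t(N)}\in U'$, and by (17) the piece is at most a fixed negative multiple of $\zeta_N$. If $s\le0$, then $G\ge0$, so $Y\ge\zeta_N$, and by (d) the piece is at most $-\gamma\zeta_N/2$.

Since $\zeta_N\to0$, all pieces are at most $-\zeta_N^2/\delta$. Therefore

$$\theta_N\le-\zeta_N^2/(2\delta)\le-\Delta_N,$$

contrary to (b). This proves (ii). □

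The bridge computation in [1] uses $q=0.00135$, $\eta=0.002$ and $\tau=0.9999$. There $\eta_q\approx0.0519$. At the sample sizes used, the tolerance is about $1/26$ of $\eta_q\ell_N$, and it reaches $\eta_q\ell_N$ only for $N>10^{28000}$. This says nothing against the computed design. It shows that taking $\tau$ just below one does not supply the worst-case margin at any practical sample size. Under the hypotheses of Theorem 4.1, no such margin is needed.

## 6 Conclusions

The precision-adjustment rule has three regimes. For general problems, the critical tolerance is $\sqrt{2q(1-q)(\log\log N)/N}$, and infinite differentiability does not lower it. For tame problems with geometric sample sizes, the admissible exponents are exactly $\tau<2$. Under the Mangasarian–Fromovitz condition and a locally Lipschitz cost gradient, the tolerance need not be related to the sampling error.

We have not treated linearly growing sample sizes, or tame problems with $M_i=\lceil Ci^a\rceil$ and $\max\{1,2-2/a\}\le\tau<2$ beyond what Theorem 3.1 gives. The example in Theorem 5.1(ii) is subanalytic and $C^2$, and we do not claim a real analytic one.

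## Appendix

**Proposition A.1** *If the functions $g_k$ are subanalytic, then $e_N=O(\sqrt{(\log N)/N})$ almost surely.*

*Proof* For $x\in X_0$ and a unit vector $h$, let $\Psi(x,h,w)$ be the maximum of $h^T\nabla_x[1-\chi_m^2(r_k^2(x,w))]$ over active $k$. This function is bounded, and Assumption 2.1(iv) gives $E\Psi(x,h,w)=h^T\nabla p(x)$. Since support functions add,

$$e_N=\sup_{x,h}\Big[\frac1N\sum_{j\le N}\Psi(x,h,w_j)-E\Psi(x,h,w)\Big].$$

Only the restrictions of the $g_k$ to a compact box enter $\Psi$. The active radii lie in a compact subset of $(0,\infty)$, where $\chi_m^2$ is analytic. Thus $\Psi$ is definable in the o-minimal structure of globally subanalytic sets [16].

By [17], the sets $\{w\mid\Psi(x,h,w)>a\}$ form a Vapnik–Chervonenkis class. The Vapnik–Chervonenkis inequality and the Borel–Cantelli lemma show that their empirical frequencies converge uniformly at the rate $\sqrt{(\log N)/N}$, almost surely. Integrating over the bounded range of $a$ gives the result. □
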